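\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\Suc}{\Sigma_{\mathit{uc}}}
\newcommand{\Sfor}{\Sigma_{\mathit{for}}}
\newcommand{\Time}{\mathbb{R}_{\geq 0}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Wait}{\mathit{Wait}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\TSCS}{\mathit{TSCS}}

\newtheorem{defn}{Definition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Supervisory Control of Deterministic Timed Automata with Forcible Events:\\ A Corrected Algorithm with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forcible events allow a supervisor of a timed automaton (TA) to preempt delays. In a 2021 preprint, Rashidinejad, Reniers, and Fabian state that, for a deterministic plant, a controllable, nonblocking, maximally permissive supervisor can be computed by strengthening guards and invariants, without abstraction. This paper gives a short proof of that result for a corrected algorithm. A correction is necessary, because the original algorithm can return an uncontrollable supervisor. The corrected one computes the largest set of states satisfying three monotone conditions, and fails only if no controllable nonblocking supervisor exists. Its termination follows from one quantifier elimination, with no clock regions. The proof covers the original definition of controllability and a relaxed one in which forcing may be deferred. Safety for deterministic requirement automata follows. The original algorithm is shown to give the same behavior whenever its output is controllable.
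\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{upervisory} control theory asks how little a discrete-event plant must be restricted so that a marked state always remains reachable, given that some events cannot be disabled~\cite{RW89}. For finite automata, the answer is obtained as a largest fix-point~\cite{WR87}.

Time adds another kind of uncontrollable behavior. In the discrete-time model of Brandin and Wonham~\cite{BW94}, a clock tick can be prevented only if a \emph{forcible} event is available to preempt it. Forcing has also been studied for untimed plants, under full~\cite{RC25} and partial observation~\cite{TC26}.

Dense time is commonly modeled by timed automata (TA)~\cite{AD94}. Their control has been approached in two ways. Game-based synthesis computes winning strategies~\cite{MPS95,AMPS98}. Ramadge--Wonham synthesis seeks a maximally permissive supervisor, and was first carried out on a finite abstraction, the region graph~\cite{WH91}.

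Rashidinejad, Reniers, and Fabian~\cite{RRF21}, extending~\cite{RGRF20} and building on synthesis for extended finite automata~\cite{OKMA11}, proposed an algorithm $\TSCS$ that needs no abstraction. It strengthens guards of controllable edges and invariants of locations with a forcible edge. Their main result \cite[Theorems~1--3]{RRF21} says that the output is controllable, nonblocking, and maximally permissive. The proof introduces extended clock regions and uses eleven lemmas, eight properties, and nested inductions over the loops of the algorithm.

The controllability claim is false for $\TSCS$ itself (Section~\ref{sec:case}), so the result cannot be proved word for word. This paper provides:
\begin{itemize}
\item a short proof of all three guarantees, and of safety, for a corrected algorithm, with the same deterministic plants, the same definitions, and the same kinds of guard and invariant adaptation as in~\cite{RRF21};
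\item by the same proof, the result for a relaxed notion of controllability, which the running example of~\cite{RRF21} needs; and
\item a proof that $\TSCS$ terminates, is nonblocking and safe, and allows all behavior of every controllable nonblocking supervisor. It therefore agrees with the corrected algorithm exactly when its output is controllable.
\end{itemize}

Two changes shorten the argument. First, the iteration acts on a set of states of the fixed plant, and the supervisor is built once, at the end. Controllability and nonblockingness are then the exit condition of the loop, and maximal permissiveness is monotonicity. Second, clock constraints are read as comparisons among finitely many terms $n-x$. Eliminating a delay variable creates no new term, which gives both computability and termination.

The tools are classical. The largest fix-point argument is that of Wonham and Ramadge~\cite{WR87}, in the state-based form of~\cite{RW87}. The predecessor operators and symbolic iteration on clock predicates go back to Henzinger \emph{et al.}~\cite{HNSY94}, and are used for control in~\cite{MPS95,AMPS98}. Restricting a timed system by a control invariant appears in~\cite{AGS02}. The elimination is the Fourier--Motzkin step for a dense order. The contribution lies in choosing the fix-point so that these tools suffice. All references to statements of~\cite{RRF21} concern the arXiv version of February 2021. We have not consulted the full text of the journal version~\cite{RRF24} and make no claim about it.

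Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:basic} solves the basic timed supervisory control (TSC) problem, and Section~\ref{sec:req} adds requirements. Section~\ref{sec:case}, on which the main proof does not depend, examines $\TSCS$. Section~\ref{sec:concl} concludes. The appendices contain the proofs.

\section{Preliminaries}
\label{sec:prelim}
A \emph{clock constraint} over a finite set $C$ of clocks is a Boolean combination of atoms $x\sim n$ and $x-y\sim n$, with $x,y\in C$, $n\in\mathbb{N}$, and ${\sim}\in\{<,=,>\}$. Negation can be removed by trichotomy. For a valuation $u\colon C\to\Time$, the valuation $u+\delta$ adds $\delta$ to every clock, and $u[r]$ sets the clocks in $r\subseteq C$ to zero. For a predicate $\varphi$, the predicates $\varphi^{\uparrow\delta}$ and $\varphi[r]$ hold at $u$ if $\varphi$ holds at $u+\delta$ and at $u[r]$, respectively.

\begin{defn}[Timed Automaton~\cite{AD94}]
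A TA $G=(C,L,\Sigma,E,L_m,l_0,I)$ has finite sets of clocks, locations, events, and edges, marked locations $L_m\subseteq L$, an initial location $l_0$, and an invariant $I(l)$ for each location. An edge $(l,\sigma,g,r,l')$ has an event $\sigma$, a guard $g$, and a reset $r\subseteq C$. Guards and invariants are arbitrary clock constraints. The TA is \emph{deterministic} if distinct edges with the same source and event have disjoint guards.
\end{defn}

\begin{defn}[Semantic Graph]
The set of states of $G$ is $X=\{(l,u)\mid u\models I(l)\}$. The marked states $X_m$ are those with $l\in L_m$. The initial state is $s_0=(l_0,\mathbf{0})$, and the graph is defined only if $s_0\in X$. A state $s=(l,u)$ has
\begin{itemize}
\item a transition labeled $\sigma$ to $(l',u[r])$, for each edge $(l,\sigma,g,r,l')$ with $u\models g$ and $(l',u[r])\in X$; and
\item a transition labeled $\Delta\in\Time$, called a \emph{delay}, to $s+\Delta=(l,u+\Delta)$, if $s+\delta\in X$ for all $\delta\in[0,\Delta]$.
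\end{itemize}
A \emph{run} is a finite path, and $L(G)$ is the set of words labeling runs from $s_0$. The TA is \emph{nonblocking} if every reachable state has a run to a marked state.
\end{defn}

A run or transition \emph{stays in} $Y\subseteq X$ if all its states belong to $Y$, including those passed during a delay.

The \emph{synchronous product} $S\|G$ has the clocks and events of both factors. Its locations are pairs, carry the conjunction of the two invariants, and are marked if both components are. On a shared event, both factors take an edge, with the guards conjoined and the resets united. On any other event, one factor moves alone.

Throughout, the plant $G$ is a deterministic TA. Its events are partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Suc$. Any subset $\Sfor\subseteq\Sigma$ may be forcible.

A \emph{supervisor} is a TA $S$ that only restricts the plant. This means that the semantic graph of $S\|G$ is defined, and that each run from its initial state becomes a run of $G$ when the location and private clocks of $S$ are forgotten. The convention is implicit in~\cite{RRF21}, whose proof of maximal permissiveness uses $L(S\|G)\subseteq L(G)$ for every competing supervisor. A supervisor may have any locations and private clocks.

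\begin{remark}
\label{rem:product}
Let $S$ arise from $G$ by strengthening guards and invariants, keeping the initial state. By determinism, both factors of $S\|G$ always take copies of the same edge of $G$. Hence $S$ is a supervisor, and the reachable parts of the semantic graphs of $S\|G$ and $S$ are isomorphic. The same holds if $S$ arises in this way from $G\|A$, where $A$ has its events in $\Sigma$ and its clocks outside $C$.
\end{remark}

\begin{defn}[Controllability]
\label{def:ctrl}
Let the set $\Pi$ of \emph{preempting words} be either $\Sfor$ (\emph{immediate forcing}) or $\{\delta f\mid\delta\in\Time,\ f\in\Sfor\}$ (\emph{deferred forcing}). A supervisor $S$ is \emph{controllable} if, for all $w\in L(S\|G)$ and $\sigma\in\Suc\cup\Time$ with $w\sigma\in L(G)$,
\begin{enumerate}
\item $w\sigma\in L(S\|G)$, or
\item $\sigma\in\Time$ and $wp\in L(S\|G)$ for some $p\in\Pi$.
\end{enumerate}
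\end{defn}

Immediate forcing is exactly \cite[Definition~9]{RRF21}. Deferred forcing lets the supervisor wait before it forces. Either choice is fixed from now on, and all properties and theorems hold for both.

\begin{defn}[Maximal Permissiveness]
A supervisor $S$ is \emph{proper} if it is controllable and $S\|G$ is nonblocking. A proper $S$ is \emph{maximally permissive} if $L(S'\|G)\subseteq L(S\|G)$ for every proper supervisor $S'$.
\end{defn}

\begin{example}[Bus-Pedestrian~\cite{BW94,RRF21}]
\label{ex:bus}
The plant has clocks $x,y$, no resets, and locations $l_0,\dots,l_3$, of which only $l_2$ is marked. The invariant is $x\leq2$ at $l_0$ and $l_1$, and $\true$ elsewhere. The controllable, forcible event $\mathit{jump}$ leads from $l_0$ to $l_1$ under the guard $y\geq1$. The uncontrollable, nonforcible event $\mathit{pass}$ leads from $l_1$ to $l_2$ and from $l_0$ to $l_3$, both under the guard $x=2$.
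\end{example}

We identify a set $Y$ of pairs $(l,u)$ with the family of predicates $Y(l)$, so that $X(l)=I(l)$. For $A\subseteq\Sigma$, define
\begin{align*}
\Pre_A(Z)(l)&=\bigvee_{(l,\sigma,g,r,l')\in E,\ \sigma\in A} g\wedge Z(l')[r],\\
\Wait(Y,Z)(l)&=\exists\Delta\geq0\,\big(Z(l)^{\uparrow\Delta}\wedge\forall\delta\in[0,\Delta]\ Y(l)^{\uparrow\delta}\big).
\end{align*}
These say that $Z$ is reached by an edge with its event in $A$, and by waiting inside $Y$, respectively. Fix $k\in\mathbb{N}$ bounding all constants of $G$. We call $Y$ a \emph{$k$-set} if each $Y(l)$ is expressed by a clock constraint with constants at most $k$. Lemma~\ref{lem:closure} in Appendix~\ref{app:lemma} shows that both operators preserve $k$-sets.

\section{Basic TSC Synthesis}
\label{sec:basic}

\subsection{Problem Formulation}
Given $G$, the task is to compute a maximally permissive proper supervisor, or to report that no proper supervisor exists. The following definition expresses properness in terms of a set of plant states.

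\begin{defn}[Good States and Stable Sets]
Let $Y\subseteq X$. A state $s\in Y$ is \emph{good for} $Y$ if, in $G$,
\begin{itemize}
\item[(a)] some run from $s$ to a marked state stays in $Y$;
\item[(b)] every transition from $s$ labeled in $\Suc$ stays in $Y$; and
\item[(c)] every delay from $s$ stays in $Y$, or some run from $s$ labeled by a word of $\Pi$ stays in $Y$.
\end{itemize}
The set $Y$ is \emph{stable} if all its states are good for $Y$.
\end{defn}

\subsection{Nonblocking Condition}
Condition (a) is backward reachability. As in \cite[Algorithm~1]{RRF21}, but with $Y$ in place of the invariants, let $N(Y)=\bigcup_i N^i$, where $N^0=Y\cap X_m$ and
\begin{equation}
\label{eq:N}
N^{i+1}=N^i\cup\Pre_\Sigma(Y\cap N^i)\cup\Wait(Y,N^i).
\end{equation}

\subsection{Bad State Condition}
Conditions (b) and (c) need no iteration. Put
\[
F(Y)=\begin{cases}
\Pre_{\Sfor}(Y)&\text{for immediate forcing,}\\
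\Wait(Y,\Pre_{\Sfor}(Y))&\text{for deferred forcing,}
\end{cases}
\]
and
\begin{equation}
\label{eq:bad}
\begin{split}
\Bad(Y)={}&\big(Y\setminus N(Y)\big)\cup\Pre_{\Suc}(X\setminus Y)\\
&\cup\big(\Wait(X,X\setminus Y)\setminus F(Y)\big).
\end{split}
\end{equation}

\begin{property}[Bad States]
\label{prop:bad}
Given a $k$-set $Y\subseteq X$, the set $\Bad(Y)$ is a computable $k$-set, and $s\in Y$ is good for $Y$ iff $s\notin\Bad(Y)$.
\end{property}
\begin{IEEEproof}See Appendix~\ref{pf:bad}.\end{IEEEproof}

\subsection{Synthesis}
Call a location of a TA \emph{forcing} if it has an outgoing edge with a forcible event and a satisfiable guard. Algorithm~\ref{alg} removes bad states until none remain, and then adapts guards and invariants once. All sets are represented by clock constraints.

\begin{algorithm}[h]
\caption{Synthesis from the largest stable set}
\label{alg}
\textbf{Input:} $G$, $\Suc$, $\Sfor$, and the choice of $\Pi$\\
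\textbf{Output:} a TA $S$, or failure
\begin{algorithmic}[1]
\State $W:=X$
\While{$W\cap\Bad(W)\neq\varnothing$}
  \State $W:=W\setminus\Bad(W)$
\EndWhile
\If{$s_0\notin W$} \Return failure \EndIf
\State $S:=G$
\For{each edge $(l,\sigma,g,r,l')$ of $S$ with $\sigma\in\Sigma_c$}
  \State $g:=g\wedge W(l')[r]$
\EndFor
\For{each forcing location $l$ of $S$}
  \State $I_S(l):=W(l)$
\EndFor
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\begin{property}[Termination]
\label{prop:term}
Algorithm~\ref{alg} terminates. The final $W$ is a stable $k$-set and contains every stable subset of $X$.
\end{property}
\begin{IEEEproof}See Appendix~\ref{pf:term}.\end{IEEEproof}

From here on, $W$ denotes this final set. Since it is a $k$-set contained in $X$, the output $S$ is a TA obtained from $G$ by strengthening guards and invariants. So Remark~\ref{rem:product} applies.

\begin{property}[Transitions of the Supervisor]
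\label{prop:trans}
If Algorithm~\ref{alg} returns $S$, then the transitions of $S$ from any $s\in W$ are exactly the transitions of $G$ from $s$ that stay in $W$.
\end{property}
\begin{IEEEproof}See Appendix~\ref{pf:trans}.\end{IEEEproof}

The main results are numbered like their counterparts in~\cite{RRF21}.

\begin{theorem}[Controllability]
\label{thm:ctrl}
If Algorithm~\ref{alg} returns $S$ for a deterministic plant $G$, then $S$ is controllable.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{pf:proper}.\end{IEEEproof}

\begin{theorem}[Nonblockingness]
\label{thm:nb}
If Algorithm~\ref{alg} returns $S$ for a deterministic plant $G$, then $S\|G$ is nonblocking.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{pf:proper}.\end{IEEEproof}

\begin{theorem}[Maximal Permissiveness]
\label{thm:max}
If a deterministic plant $G$ has a proper supervisor, then Algorithm~\ref{alg} does not fail, and its output is maximally permissive.
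\end{theorem}
\begin{IEEEproof}See Appendix~\ref{pf:max}.\end{IEEEproof}

\begin{example}[Synthesis for Bus-Pedestrian]
\label{ex:bus2}
In Example~\ref{ex:bus}, the first iteration removes $l_3$, and no state at $l_1$ or $l_2$ is ever removed. Table~\ref{tab} lists $W(l_0)$, which does not change after the third iteration. With immediate forcing, $s_0$ is removed, so no proper supervisor exists. With deferred forcing, $l_0$ receives the invariant $x<2\wedge x-y<1$, and the pedestrian has to jump at a time in $[1,2)$. This is the behavior obtained in \cite[Example~5]{RRF21}.
\end{example}

\begin{table}[h]
\centering
\caption{The predicate $W(l_0)$ after each iteration.}
\label{tab}
\begin{tabular}{|c||c|c|}
\hline
 & Immediate forcing & Deferred forcing\\\hline
1 & $x\leq2\wedge x-y\leq1$ & $x\leq2\wedge x-y\leq1$\\
2 & $x<2\wedge x-y\leq1$ & $x<2\wedge x-y\leq1$\\
3 & $x<2\wedge y\geq1$ & $x<2\wedge x-y<1$\\\hline
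\end{tabular}
\end{table}

\section{Requirement Automata}
\label{sec:req}
A \emph{requirement} is a deterministic TA $R$ with events $\Sigma_R\subseteq\Sigma$ and clocks disjoint from $C$. Several requirements are combined by synchronous product.

\begin{defn}[Safety]
A supervisor $S$ is \emph{safe} for $R$ if deleting the events outside $\Sigma_R$ from any word of $L(S\|G)$ leaves a word of $L(R)$.
\end{defn}

Delays are retained here, so this implies the inclusion of projected languages in \cite[Definition~13]{RRF21}.

The \emph{completion} $R^\bot$ of~\cite{RRF21} adds an unmarked location $q_d$ with invariant $\true$ and no outgoing edges. It also adds edges $(q,\sigma,g^\bot,\varnothing,q_d)$ with $\sigma\in\Suc\cap\Sigma_R$, where $g^\bot$ holds exactly when $R$ cannot take $\sigma$ from $q$. We first conjoin $I_R(q')[r]$ to the guard of each edge $(q,\sigma,g,r,q')$ of $R$, where $I_R$ gives the invariants of $R$. This preserves the semantic graph and makes $R^\bot$, and hence $G\|R^\bot$, deterministic. Theorems~\ref{thm:ctrl}--\ref{thm:max} then hold relative to the plant $G\|R^\bot$.

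\begin{theorem}[Safety]
\label{thm:safe}
Given a deterministic plant $G$ and a requirement $R$, if Algorithm~\ref{alg} returns $S$ on $G\|R^\bot$, then $S$ is safe for $R$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{pf:safe}.\end{IEEEproof}

\section{Case Study: The Original Algorithm}
\label{sec:case}
In our notation, $\TSCS$ \cite[Algorithms~1--3]{RRF21} works as follows.\footnote{As in the proofs of~\cite{RRF21}, each step acts on the current automaton. In the last term of~\eqref{eq:B}, the reset of a forcible edge is applied after the delay, as in the semantic graph.} It maintains a TA $T$, initially $G$, with state set $X_T\subseteq X$. Let $\Pre^T$ use the guards of $T$, and let $N_T$ be $N(X_T)$ computed with $\Pre^T$. Put $B_T=\bigcup_jB^j$, where $B^0$ is the complement of $N_T$ and
\begin{equation}
\label{eq:B}
\begin{split}
B^{j+1}={}&B^j\cup\Pre^T_{\Suc}(X_T\cap B^j)\\
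&\cup\Wait\big(X_T\setminus\Pre^T_{\Sfor}(X_T\setminus B^j),\,B^j\big).
\end{split}
\end{equation}
A \emph{guard step} conjoins $\neg B_T(l')[r]$ to the guard of each controllable edge $(l,\sigma,g,r,l')$. An \emph{invariant step} conjoins $\neg B_T(l)$ to the invariant of each forcing location $l$, and restores the plant's invariant elsewhere. A round consists of guard steps until nothing changes, followed by one invariant step. When that step also changes nothing, $\TSCS$ stops. It returns $T$ if $s_0\in X_T\setminus B_T$.

Example~\ref{ex:bus} already contradicts \cite[Theorem~1]{RRF21}. The supervisor returned for it in~\cite{RRF21} forbids the initial delay $2$, although $\mathit{jump}$ is not enabled at time $0$. Passing to deferred forcing repairs that example, but not the algorithm.

\begin{example}[An Uncontrollable Output]
\label{ex:counter}
Take one clock $x$, no resets, and locations $a,b,d$ with invariant $\true$. Let $a$ be initial, and let $a$ and $b$ be marked. There are two edges, both with guard $x\geq1$: a controllable, forcible one from $a$ to $b$, and an uncontrollable, nonforcible one from $a$ to $d$.

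Then $B_T(d)=\true$, $B_T(b)=\false$, and $B_T(a)=(x\geq1)$. The last term of~\eqref{eq:B} adds nothing at $a$, since the forcible edge is enabled at the end of every delay into $x\geq1$. The first round leaves the guards alone and gives $a$ the invariant $x<1$. The second finds the same $B_T$, and $T$ is returned. No event can ever occur in $T$, yet $T$ forbids the initial delay $1$. So $T$ is uncontrollable for both choices of $\Pi$.

Algorithm~\ref{alg} removes $d$ by (a), the states at $a$ with $x\geq1$ by (b), and the remaining states at $a$ by (c). It correctly reports failure. The defect of $\TSCS$ also occurs for plants that have a proper supervisor: add a new marked initial location with a controllable edge to $a$ that resets $x$.
\end{example}

The other guarantees of $\TSCS$ survive, with maximal permissiveness read as a language inclusion.

\begin{theorem}[Guarantees of $\TSCS$]
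\label{thm:old}
Given a deterministic plant $G$:
\begin{enumerate}
\item $\TSCS$ terminates.
\item If it returns $T$, then $T\|G$ is nonblocking. For a requirement $R$, any output on $G\|R^\bot$ is safe for $R$.
\item If $G$ has a proper supervisor, then $\TSCS$ returns some $T$, and $L(S\|G)\subseteq L(T\|G)$ for the output $S$ of Algorithm~\ref{alg}. Equality holds iff $T$ is controllable.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{pf:old}.\end{IEEEproof}

\section{Conclusion and Future Work}
\label{sec:concl}
A deterministic TA with forcible events has a proper supervisor exactly when its initial state lies in the largest stable set. That set is computed directly on clock constraints, and one adaptation of guards and invariants turns it into a maximally permissive supervisor. This establishes the guarantees stated in~\cite{RRF21} for a corrected algorithm, under immediate and deferred forcing. As in~\cite{RRF21}, properness does not require time to diverge. Adding that requirement, and comparing the running times of the two algorithms, are left for future work.

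\appendices
\section{Technical Lemma}
\label{app:lemma}

\begin{lemma}[Closure]
\label{lem:closure}
For a TA with constants at most $k$, there are finitely many $k$-sets, and their equality is decidable. They are effectively closed under Boolean operations, $\Pre_A$, and $\Wait$.
\end{lemma}

\begin{IEEEproof}
There are finitely many locations and atoms, hence finitely many $k$-sets. Boolean closure is immediate. Equality reduces to the feasibility of finitely many systems of linear inequalities.

Consider the set of terms
\[
D=\{\,n-x\mid n\in\{0,\dots,k\},\ x\in C\cup\{0\}\,\}.
\]
Every atom with constant at most $k$ compares two terms of $D$: $x\sim n$ is $0\sim n-x$, and $x-y\sim n$ is $0-y\sim n-x$. Conversely, take a comparison $n-x\sim m-y$, with the sides arranged so that $n\leq m$. It says $y-x\sim m-n$. If $y$ is a clock, this is such an atom. If $y$ is the constant $0$, it is equivalent to $\true$, $\false$, $x=0$, or $x>0$. So the predicates of $k$-sets are exactly the Boolean combinations of comparisons within $D$. A reset maps $D$ into $D$, which gives closure under $\Pre_A$.

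The shift ${\uparrow}\delta$ leaves $x-y\sim n$ unchanged and turns $x\sim n$ into $\delta\sim n-x$. Hence $\Wait(Y,Z)(l)$ is built from comparisons within $D\cup\{\delta,\Delta\}$, using Boolean operations and quantifiers over the real variables $\delta$ and $\Delta$. Eliminate the inner quantifier and then the outer one. By $\forall=\neg\exists\neg$, trichotomy, and disjunctive normal form, it suffices to treat $\exists t\,\psi$ for a conjunction $\psi$ of comparisons. Replace any comparison of $t$ with itself by its truth value. If $\psi$ equates $t$ with another term, substitute that term for $t$. Otherwise $t$ occurs only in bounds $a_i<t$ and $t<b_j$; replace these by $a_i<b_j$ for all $i,j$. No new term appears, so in the end only comparisons within $D$ remain.
\end{IEEEproof}

\section{Proofs of Properties and Theorems}

\subsection{Proof of Property~\ref{prop:bad}}
\label{pf:bad}
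By Lemma~\ref{lem:closure}, the $N^i$ form an increasing sequence of computable $k$-sets, which reaches its fix-point in finitely many steps. So $N(Y)$ and $\Bad(Y)$ are computable $k$-sets.

Let $s\in Y$. By induction on $i$, we have $s\in N^i$ iff a run of at most $i$ transitions leads from $s$ to a marked state and stays in $Y$. Thus the first term of~\eqref{eq:bad} contains $s$ iff (a) fails. The second contains $s$ iff (b) fails. A delay that does not stay in $Y$ can be shortened to end in $X\setminus Y$, so $s$ has such a delay iff $s\in\Wait(X,X\setminus Y)$. Also, $s\in F(Y)$ iff some run from $s$ labeled in $\Pi$ stays in $Y$. So the third term contains $s$ iff (c) fails. \hfill$\blacksquare$

\subsection{Proof of Property~\ref{prop:term}}
\label{pf:term}
The successive values of $W$ are strictly decreasing $k$-sets, so the loop ends. By Property~\ref{prop:bad}, its exit condition says that $W$ is stable.

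Let $Y\subseteq X$ be stable, not necessarily a $k$-set. Initially $Y\subseteq W$. Whenever $Y\subseteq W$, a run that stays in $Y$ stays in $W$. Every state of $Y$ is then good for $W$ and is not removed. \hfill$\blacksquare$

\subsection{Proof of Property~\ref{prop:trans}}
\label{pf:trans}
A transition of $G$ that stays in $W$ satisfies the new guards and invariants, so it is a transition of $S$.

Conversely, a transition of $S$ from $s=(l,u)\in W$ is a transition of $G$. A controllable event stays in $W$ by its new guard, and an uncontrollable event by (b). If $l$ is forcing in $S$, a delay stays in $W$ by the new invariant. Suppose $l$ is not forcing. No run from $s$ labeled in $\Pi$ stays in $W$, since by the first paragraph it would use a forcible edge of $S$ out of $l$. So every delay from $s$ stays in $W$, by (c). \hfill$\blacksquare$

\subsection{Proof of Theorems~\ref{thm:ctrl} and~\ref{thm:nb}}
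\label{pf:proper}
By Remark~\ref{rem:product}, we may replace $S\|G$ by $S$. Let a word $w$ lead from $s_0$ to $s$ in $S$. By determinism, $s$ is also the state reached by $w$ in $G$. Since $s_0\in W$, Property~\ref{prop:trans} shows that $s\in W$, and that the runs of $S$ from $s$ are the runs of $G$ from $s$ that stay in $W$. Now $s$ is good for $W$. Condition (a) says that $S$ can reach a marked state from $s$. Conditions (b) and (c) are Definition~\ref{def:ctrl} at $w$, for events and for delays respectively. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:max}}
\label{pf:max}
Let $S'$ be any proper supervisor and $K=L(S'\|G)$. Each $w\in K$ leads to a unique state $s_w$ of $G$. Put $Y=\{s_w\mid w\in K\}$. The language $K$ is closed under taking prefixes and under shortening a final delay. Therefore
\begin{equation}
\label{eq:stay}
wv\in K\ \Longrightarrow\ \text{the run $v$ from $s_w$ stays in $Y$.}
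\end{equation}

Fix $w\in K$. As $S'\|G$ is nonblocking, there is $wv\in K$ with $s_{wv}$ marked, so~\eqref{eq:stay} gives (a) at $s_w$. Controllability at $w$, together with~\eqref{eq:stay}, gives (b) and (c). Hence $Y$ is stable, and $s_0\in Y\subseteq W$ by Property~\ref{prop:term}.

So the algorithm returns some $S$, which is proper by Theorems~\ref{thm:ctrl} and~\ref{thm:nb}. By~\eqref{eq:stay} with $w$ empty, every word of $K$ labels a run from $s_0$ that stays in $W$. Property~\ref{prop:trans} gives $K\subseteq L(S)=L(S\|G)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:safe}}
\label{pf:safe}
By Theorem~\ref{thm:nb} and Remark~\ref{rem:product}, $S$ is nonblocking and $L(S\|G)=L(S)$. Since $q_d$ is unmarked and cannot be left, no run of $S$ from the initial state enters it. Events outside $\Sigma_R$ change neither the location nor the clocks of $R$. After deleting them, the $R^\bot$-component of such a run is therefore a run of $R$. \hfill$\blacksquare$

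\subsection{Proof of Theorem~\ref{thm:old}}
\label{pf:old}
1) By Lemma~\ref{lem:closure}, all predicates that arise can be written with constants at most $k$. So the increasing iterations for $N_T$ and $B_T$ end. Guards only shrink, and thus change finitely often. After their last change, the forcing locations are fixed. After one more invariant step, the invariants also only shrink.

2) In the final $T$, no transition leads from $X_T\setminus B_T$ into $B_T$. For controllable events, and for delays at forcing locations, this holds because neither kind of step changes $T$. For uncontrollable events it follows from the second term of~\eqref{eq:B}. For delays at other locations it follows from the third term, since $\Pre^T_{\Sfor}$ is false there. So all reachable states lie in $X_T\cap N_T$. As in Appendix~\ref{pf:bad}, these states can reach a marked state in $T$. Hence $T$ is nonblocking, and so is $T\|G$ by Remark~\ref{rem:product}. Safety follows from the nonblockingness of $T$ as in Appendix~\ref{pf:safe}.

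3) We show that the following holds throughout $\TSCS$:
\begin{quote}
($\ast$) $W\subseteq X_T$, and every transition of $G$ that stays in $W$ is a transition of $T$.
\end{quote}
It holds initially, and both kinds of step preserve it if $W\cap B_T=\varnothing$. So it suffices to derive $W\cap B^j=\varnothing$ from ($\ast$), by induction on $j$.

For $j=0$, this follows from (a). Assume it for $j$. By (b), $W$ misses the second term of~\eqref{eq:B}. Suppose that $s\in W$ lies in the third term, with delay $\Delta$. This is a delay of $G$, and $s+\Delta\notin W$. By (c), some run from $s$ staying in $W$ consists of a delay $\delta$ and a forcible event, with $\delta=0$ under immediate forcing. Then $\delta<\Delta$, and ($\ast$) gives
\[
s+\delta\in\Pre^T_{\Sfor}(W)\subseteq\Pre^T_{\Sfor}(X_T\setminus B^j).
\]
This contradicts the choice of $\Delta$ and completes the induction.

If a proper supervisor exists, then $s_0\in W\subseteq X_T\setminus B_T$ by Theorem~\ref{thm:max}, so $T$ is returned. Property~\ref{prop:trans}, ($\ast$), and Remark~\ref{rem:product} give $L(S\|G)\subseteq L(T\|G)$. If $T$ is controllable, it is proper by part~2, and Theorem~\ref{thm:max} gives equality. Conversely, equality makes $T$ controllable, since Definition~\ref{def:ctrl} depends on the supervisor only through the supervised language. \hfill$\blacksquare$

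\begin{thebibliography}{99}
\bibitem{RW89} P.~J. Ramadge and W.~M. Wonham, ``The control of discrete event systems,'' \emph{Proc. IEEE}, vol.~77, no.~1, pp.~81--98, 1989.

\bibitem{WR87} W.~M. Wonham and P.~J. Ramadge, ``On the supremal controllable sublanguage of a given language,'' \emph{SIAM J. Control Optim.}, vol.~25, no.~3, pp.~637--659, 1987.

\bibitem{BW94} B.~A. Brandin and W.~M. Wonham, ``Supervisory control of timed discrete-event systems,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~2, pp.~329--342, 1994.

\bibitem{RC25} M.~Reniers and K.~Cai, ``Supervisory control theory with event forcing,'' \emph{IEEE Trans. Autom. Control}, vol.~70, no.~5, pp.~3471--3477, 2025.

\bibitem{TC26} Y.~Tong and K.~Cai, ``Supervisory control with event forcing under partial observation,'' arXiv:2607.21040, 2026.

\bibitem{AD94} R.~Alur and D.~L. Dill, ``A theory of timed automata,'' \emph{Theoret. Comput. Sci.}, vol.~126, no.~2, pp.~183--235, 1994.

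\bibitem{MPS95} O.~Maler, A.~Pnueli, and J.~Sifakis, ``On the synthesis of discrete controllers for timed systems,'' in \emph{Proc. STACS}, 1995, pp.~229--242.

\bibitem{AMPS98} E.~Asarin, O.~Maler, A.~Pnueli, and J.~Sifakis, ``Controller synthesis for timed automata,'' \emph{IFAC Proc. Volumes}, vol.~31, no.~18, pp.~447--452, 1998.

\bibitem{WH91} H.~Wong-Toi and G.~Hoffmann, ``The control of dense real-time discrete event systems,'' in \emph{Proc. 30th IEEE Conf. Decision and Control}, 1991, pp.~1527--1528.

\bibitem{RRF21} A.~Rashidinejad, M.~Reniers, and M.~Fabian, ``Supervisory control synthesis of timed automata using forcible events,'' arXiv:2102.09338, Feb. 2021.

\bibitem{RGRF20} A.~Rashidinejad, P.~van~der Graaf, M.~Reniers, and M.~Fabian, ``Non-blocking supervisory control of timed automata using forcible events,'' \emph{IFAC-PapersOnLine}, vol.~53, no.~4, pp.~356--362, 2020.

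\bibitem{OKMA11} L.~Ouedraogo, R.~Kumar, R.~Malik, and K.~{\AA}kesson, ``Nonblocking and safe control of discrete-event systems modeled as extended finite automata,'' \emph{IEEE Trans. Autom. Sci. Eng.}, vol.~8, no.~3, pp.~560--569, 2011.

\bibitem{RW87} P.~J. Ramadge and W.~M. Wonham, ``Modular feedback logic for discrete event systems,'' \emph{SIAM J. Control Optim.}, vol.~25, no.~5, pp.~1202--1218, 1987.

\bibitem{HNSY94} T.~A. Henzinger, X.~Nicollin, J.~Sifakis, and S.~Yovine, ``Symbolic model checking for real-time systems,'' \emph{Inform. and Comput.}, vol.~111, no.~2, pp.~193--244, 1994.

\bibitem{AGS02} K.~Altisen, G.~G\"ossler, and J.~Sifakis, ``Scheduler modeling based on the controller synthesis paradigm,'' \emph{Real-Time Systems}, vol.~23, pp.~55--84, 2002.

\bibitem{RRF24} A.~Rashidinejad, M.~Reniers, and M.~Fabian, ``Supervisory control synthesis of timed automata using forcible events,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~2, pp.~1074--1080, 2024.
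\end{thebibliography}

\end{document}
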